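\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat{\theta}_n}

\title[Optimal concentration in autoregression]{Optimal concentration inequalities for least squares in autoregression with bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine how far the inequality of Bercu and Touati for the least-squares estimator of a first-order autoregression can be improved. The parameter and the initial value are arbitrary, the noise is a martingale difference sequence bounded by $1$ with constant conditional variance $v$, and the deviation $x$ lies in $(0,1]$. For $n\geq C/(vx^2)$ we prove a Bennett type inequality whose exponent is attained, up to an absolute constant, by two-point noise. As $v\to0$ and $nvx^2\to\infty$, we identify the optimal exponent to first order. It has a phase transition at $x=v^{1/2+o(1)}$. We also show that $n=1/(vx^2)$ is a sharp threshold when $v\to0$ and $x^2\log(1/v)\to0$, and that the best exponent valid for all $n$ with prefactor $2$ is equivalent to $v(1-v^{4x^2})$ as $v\to0$.
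\end{abstract}
\maketitle

\section{Introduction}

Let $(X_n)$ be the autoregressive process $X_n=\theta X_{n-1}+\ve_n$, where $\theta$ is any real number. The least-squares estimator $\wh$ satisfies
$$
\wh-\theta=\frac{M_n}{V_n},\qquad M_n=\sum_{k=1}^nX_{k-1}\ve_k,\qquad V_n=\sum_{k=1}^nX_{k-1}^2 .
$$
For Gaussian noise, large deviations were studied in \cite{BGR,B01}, and concentration inequalities covering stable and explosive parameters appear in \cite{BT08,GR,Ra,SMTJR}. Sub-Gaussian noise is treated in \cite{SR}. Bernstein type inequalities for self-normalized martingales are applied to autoregression in \cite{FW}, and error bounds on the scale of the central limit theorem are the subject of \cite{ZT,ZTPM}.

The work closest to ours is that of Bercu and Touati \cite{BT19}. They consider, up to a factor $2$ which does not affect $\wh$, the asymmetric noise
\begin{equation}\label{TWO}
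\ve_n=\xi_n-p,\qquad (\xi_n)\ \text{independent Bernoulli}(p),
\end{equation}
where $0<p\leq1/2$ and $q=1-p$. Using a weighted sum of the two quadratic variations of $(M_n)$, they show in their Corollary 3.1 that for all $\theta$, all $n\geq1$, $|X_0|\geq p$ and $a>1/8$,
\begin{equation}\label{BT}
\dP(|\wh-\theta|\geq x)\leq2\exp\Bigl(-\frac{np^2x^2}{ad(a)}\Bigr),\qquad 0\leq x\leq\sqrt{ad(a)}.
\end{equation}
Here $d(a)=4(q^2+pqc(a))^2/(p^2+pqc(a))$, and $c(a)>0$ is their weight. As $p\to0$, the exponent per observation is at most $(1/2+o(1))p^2x^2$, whatever the weight.

We ask for the best inequality of this kind. Write $v=pq$ for the variance and $h(y)=(1+y)\log(1+y)-y$ for Bennett's function. We prove that for $0<x\leq1$, as $v\to0$ and $nvx^2\to\infty$,
\begin{equation}\label{MAIN}
-\frac1n\log\sup_{\theta,X_0}\dP(|\wh-\theta|\geq x)\sim\min\Bigl\{v^2h\Bigl(\frac xv\Bigr),\ v\bigl(1-v^{x/2}\bigr)\Bigr\}.
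\end{equation}
The first term comes from $\theta=0$ and the second from $\theta$ close to $1$. If the inequality has to hold for every $n$ with prefactor $2$, as \eqref{BT} does, the best exponent is instead equivalent to $v(1-v^{4x^2})$. The upper bounds hold for all martingale differences bounded by $1$ with conditional variance $v$, so the noise \eqref{TWO} is asymptotically the worst in this class. For fixed $p$ and $n\geq C/(vx^2)$, we find the exponent up to an absolute constant. Our lower bounds concern the least-squares estimator only.

The results are stated in Section 2. In Section 3 we compare them with \eqref{BT} and deduce optimal sample sizes. The two Appendices contain the proofs of the theorems.

\section{Main results}

Throughout, $X_0$ is $\cF_0$-measurable and $(\ve_n)$ is adapted to a filtration $(\cF_n)$, with
\begin{equation}\label{H}
|\ve_n|\leq1,\qquad\dE[\ve_n|\cF_{n-1}]=0,\qquad\dE[\ve_n^2|\cF_{n-1}]=v
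\end{equation}
for a constant $v\in(0,1]$. We always take $0<x\leq1$, and we read $\{|\wh-\theta|\geq x\}$ as $\{|M_n|\geq xV_n\}$, which includes the case $V_n=0$.

For the lower bounds, let $v=pq$ and $R\in(0,\infty]$. Denote by $W_n(x,R)$ the supremum of $\dP(|\wh-\theta|\geq x)$ for the noise \eqref{TWO}, over real $\theta$ with $|\theta|\leq R$ and deterministic $X_0$ with $|X_0|\geq p$. Put $W_n(x)=W_n(x,\infty)$. All our examples thus satisfy the hypotheses of \eqref{BT}.

We start with the order of the exponent, which is
$$
I(x)=v\min\bigl\{1,\ x\log(1+x/v)\bigr\}.
$$

\begin{thm}\label{T1}
There are absolute constants $c,C>0$ such that the following holds for $nvx^2\geq C$. Under \eqref{H}, for all $\theta$ and $X_0$,
$$
\dP(|\wh-\theta|\geq x)\leq2\exp(-cnI(x)).
$$
Conversely, $W_n(x)\geq\exp(-CnI(x))$ for every $p\in(0,1/2]$.
\end{thm}

The next theorem is the central one. For $R\in(0,\infty]$, set
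$$
\beta=\frac1{1+\min(R,1)},\qquad J_R(x)=\min\Bigl\{v^2h\Bigl(\frac xv\Bigr),\ v\bigl(1-v^{\beta x}\bigr)\Bigr\}.
$$

\begin{thm}\label{T2}
Let $R\in(0,\infty]$ and $\delta\in(0,1)$. There are $v_0,C>0$, depending only on $R$ and $\delta$, such that the following holds for $v\leq v_0$ and $nvx^2\geq C$. Under \eqref{H}, for all $|\theta|\leq R$ and all $X_0$,
$$
\dP(|\wh-\theta|\geq x)\leq\exp\bigl(-(1-\delta)nJ_R(x)\bigr).
$$
Conversely, $W_n(x,R)\geq\exp(-(1+\delta)nJ_R(x))$.
\end{thm}

\begin{rem}
The case $R=\infty$ is \eqref{MAIN}. Since $J_1=J_\infty$, allowing explosive parameters costs nothing to first order. If $x=v^s$ with $0<s<1$, then
$$
J_R(x)\sim\min(1-s,\beta)\,vx\log(1/v).
$$
For $s\geq1/2$, the proof shows that $\theta=0$ attains $J_\infty$. For $s<1/2$, the limit of $J_R/J_\infty$ exceeds $1$ for each $R<1$, so no compact subset of $(-1,1)$ attains $J_\infty$.
\end{rem}

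\begin{rem}
Call $k$ a shock if $\xi_k=1$. The first term of $J_R$ is realized by an excess of adjacent pairs of shocks. The second is realized by planting long runs of shocks and thinning the other shocks by the factor $v^{\beta x}$. This resembles the competition between the Poisson and localized regimes for upper tails of subgraph counts \cite{HMS}.
\end{rem}

The condition on $nvx^2$ cannot be dropped, and its critical value is $1$.

\begin{thm}\label{T3}
Let $\delta\in(0,1)$. There are $v_0,c,C>0$, depending only on $\delta$, such that the following holds for $v\leq v_0$ and $x\leq v_0$. If $nvx^2\geq1+\delta$, then under \eqref{H}, for all $\theta$ and $X_0$,
$$
\dP(|\wh-\theta|\geq x)\leq2\exp(-cnI(x)).
$$
If $nvx^2\leq1-\delta$, then $W_n(x)\geq v^C$.
\end{thm}

\begin{rem}
When $v\to0$ and $x^2\log(1/v)\to0$, the first bound is smaller than every power of $v$. The worst-case probability then passes from polynomial to superpolynomial decay at $n\sim1/(vx^2)$.
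\end{rem}

Finally, we consider inequalities of exactly the form \eqref{BT}. Let
$$
K(x)=v\bigl(1-v^{4x^2}\bigr).
$$

\begin{thm}\label{T4}
Let $\delta\in(0,1)$. There is $v_0>0$, depending only on $\delta$, such that the following holds for $v\leq v_0$. Under \eqref{H}, for all $n\geq1$, all $\theta$ and all $X_0$,
$$
\dP(|\wh-\theta|\geq x)\leq2\exp\bigl(-(1-\delta)nK(x)\bigr).
$$
Conversely, for each $x\in(0,1]$ there is an $n$ with $W_n(x)>2\exp(-(1+\delta)nK(x))$.
\end{thm}

\begin{proof}
See Appendix B, which rests on the two lemmas of Appendix A.
\end{proof}

\section{Statistical applications}

\subsection{Two-point noise}

Let $E_p(x)$ be the largest number $E$ such that $W_n(x)\leq2e^{-nE}$ for all $n\geq1$.

\begin{cor}
As $p\to0$, uniformly in $x\in(0,1]$, we have $E_p(x)\sim K(x)$. Moreover, $E_p(x)$ is at least $(2-o(1))/p$ times the exponent $p^2x^2/(ad(a))$ of \eqref{BT}, for every $a>1/8$.
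\end{cor}

\begin{rem}
Table 1 gives equivalents as $p\to0$, with $\ell=\log(1/v)$. Each entry should be compared with $p^2x^2/2$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c|}
\hline
deviation & all $n$: $K(x)$ & $nvx^2\to\infty$: $J_\infty(x)$\\
\hline
$x=o(p)$ & $4px^2\ell$ & $x^2/2$\\
$x=yp$ & $4px^2\ell$ & $p^2h(y)$\\
$x=p^s$, $1/2\leq s<1$ & $4px^2\ell$ & $(1-s)px\ell$\\
$x=p^s$, $0<s\leq1/2$ & $4px^2\ell$ & $px\ell/2$\\
$x=y/\ell$ & $4px^2\ell$ & $p(1-e^{-y/2})$\\
$x=y/\sqrt\ell$ & $p(1-e^{-4y^2})$ & $p$\\
$x$ fixed & $p$ & $p$\\
\hline
\end{tabular}\\[1ex]
Table 1. Optimal exponents, for fixed $y>0$ and $s$.
\end{center}
\end{rem}

\begin{proof}
The equivalence is Theorem \ref{T4}. Since $(q+pc(a))^2$ is at least $q^2$ and at least $4pqc(a)$, we have $d(a)\geq16q^4/(q^2+4p^2)$. Hence $ad(a)\geq2-o(1)$ uniformly in $a$. By concavity in $x^2$, we also have $K(x)\geq x^2K(1)\sim px^2$.
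\end{proof}

\subsection{Sample size}

For $\alpha\in(0,1)$, let $n(x,\alpha)$ be the least integer such that $W_n(x)\leq\alpha$ for all $n\geq n(x,\alpha)$. From this size on, $\wh\pm x$ is a confidence interval of level $1-\alpha$ for all $\theta$ and all $|X_0|\geq p$. Put $\Delta=I(x)/(vx^2)$.

\begin{cor}
Let $p\to0$ and $x\to0$. Then
$$
n(x,\alpha)\sim
\begin{cases}
1/(vx^2)&\text{if }\ \log(1/v)\ll\log(1/\alpha)\ll\Delta,\\
\log(1/\alpha)/J_\infty(x)&\text{if }\ \log(1/\alpha)\gg\Delta.
\end{cases}
$$
\end{cor}

\begin{proof}
In the first case, fix $\delta$. By Theorem \ref{T3}, eventually $W_n(x)\leq2e^{-c\Delta}\leq\alpha$ whenever $nvx^2\geq1+\delta$, and $W_n(x)\geq v^C>\alpha$ whenever $nvx^2\leq1-\delta$. In the second case, $h(y)\leq y\log(1+y)$ gives $J_\infty\leq I$. Thus $nvx^2\to\infty$ for $n\geq\log(1/\alpha)/(2J_\infty(x))$, and both parts of Theorem \ref{T2} apply to all such $n$.
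\end{proof}

\appendix
\section{Two supermartingale lemmas}

We use the notation
$$
\ell=\log(1/v),\quad L=\log(1+x/v),\quad D=(1-\theta^2)_+,\quad\phi(a)=e^a-1-a.
$$
On $(0,\infty)$, the function $\phi(a)/a^2$ is increasing, and
$a^2/2\leq\phi(a)\leq a(e^a-1)/2\leq a^2e^a/2$. Hence, for $0\leq a\leq L$,
\begin{equation}\label{PHI}
va\leq x,\qquad v\phi(a)\leq x,\qquad v\phi(a)\leq\frac{xa^2}{2L}\leq\frac{xa}2 .
\end{equation}
Let $g$ be the even function with $g(0)=0$ whose derivative is $2y$ on $[0,4]$, $16-2y$ on $[4,8]$ and $0$ on $[8,\infty)$. Then $g(y)=y^2$ on $[-4,4]$, the function $g'$ is $2$-Lipschitz, and
$$
0\leq g(y)\leq\min(y^2,32),\quad|g'|\leq8,\quad(g')^2\leq4g,\quad g(y)-g(\theta y)\leq Dy^2.
$$
The first lemma controls the martingale and the growth of $V_n$ at the same time. It is a multiplicative drift condition of the type used in \cite{KM}.

\begin{lem}\label{L1}
Let $0<\eta\leq1/2$ and $\gamma>0$. Put
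$$
\Lambda_1=1+\frac{2(e^\gamma-1)}\eta,\qquad\Lambda=e^\gamma\Lambda_1,\qquad B=\frac{e^\gamma-1}{3\gamma}+\frac{2\Lambda_1\gamma e^{8\gamma/\eta}}\eta,
$$
$$
\omega=(1-\eta)v(1-e^{-\gamma}),\qquad\Psi(u)=\log\Bigl(1+\Lambda v\phi\Bigl(\frac{|u|}{1-\eta}\Bigr)\Bigr).
$$
If $\ve$ is centered with variance $v$ and $|\ve|\leq1$, then for all real $u$ and $z$,
\begin{equation}\label{STEP}
\log\dE\bigl[e^{u\ve-\gamma g(z+\ve)}\bigr]\leq\Psi(u)-\omega-\gamma(1-Bv)g(z).
\end{equation}
If \eqref{H} holds and $Bv\leq1$, then for all real $t$, the variable
$$
Z_n(t)=\exp\Bigl(tM_n-\sum_{k=1}^n\Psi(tX_{k-1})-\gamma(D+Bv)V_n\Bigr)
$$
satisfies $\dE[Z_n(t)]\leq\exp(32\gamma-n\omega)$.
\end{lem}

\begin{proof}
Let $s=u-\gamma g'(z)$ and $F=\dE[\exp(u\ve-\gamma g(z+\ve)+\gamma g(z))]$. We use Bennett's bound $\dE[e^{s\ve}]\leq1+v\phi(|s|)$, see \cite{Be}.

If $|z|\leq3$, then $F=\dE[e^{s\ve-\gamma\ve^2}]$. Since $1-e^{-\gamma\ve^2}\geq(1-e^{-\gamma})\ve^2$,
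$$
F\leq1+v\phi(|s|)-ve^{-|s|}(1-e^{-\gamma}),
$$
where $e^{-|s|}\geq1-|s|\geq1-\eta-\phi(|s|)/(2\eta)$.

If $|z|>3$, then $F\leq\dE[e^{s\ve+\gamma\ve^2}]$. Since $e^{\gamma\ve^2}-1\leq(e^\gamma-1)\ve^2$,
$$
F\leq1+v\phi(|s|)+ve^{|s|}(e^\gamma-1),
$$
where $e^{|s|}\leq2+2\phi(|s|)$. In this case $g(z)\geq9$, and we always have $\omega\leq v(e^\gamma-1)$. Both cases therefore give
$$
F\leq1+\Lambda_1v\phi(|s|)-\omega+v(e^\gamma-1)g(z)/3.
$$
By convexity,
$$
\phi(|s|)\leq\phi\Bigl(\frac{|u|}{1-\eta}\Bigr)+\eta\phi\Bigl(\frac{\gamma|g'(z)|}\eta\Bigr)\leq\phi\Bigl(\frac{|u|}{1-\eta}\Bigr)+\frac{2\gamma^2e^{8\gamma/\eta}}\eta g(z).
$$
Thus $F\leq1+w+\Lambda_1v\phi(|u|/(1-\eta))$ with $w=B\gamma vg(z)-\omega\geq-\gamma$. As $1+w\leq e^w$ and $\Lambda_1\leq\Lambda e^w$, we get $F\leq e^{w+\Psi(u)}$, which is \eqref{STEP}.

If $Bv\leq1$, then $(1-Bv)g(\theta y)\geq g(y)-(D+Bv)y^2$. Apply \eqref{STEP} conditionally on $\cF_{n-1}$, with $u=tX_{n-1}$ and $z=\theta X_{n-1}$. It shows that $Z_n(t)\exp(n\omega-\gamma g(X_n))$ is a supermartingale with initial value at most $1$. We conclude by $g\leq32$.
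\end{proof}

For fixed $\eta$, we have $\Lambda\to1$ and $B\to1/3$ as $\gamma\to0$. On $0<\gamma\leq1/\eta$, the quantities $\Lambda$, $B$ and $(\Lambda-1)/\gamma$ are bounded in terms of $\eta$. We also need the following asymptotic analogue of the Kearns--Saul inequality \cite{KS}. With $a=|u|/(1-\eta)$,
\begin{equation}\label{KS}
\Psi(u)\leq
\begin{cases}
\Lambda\sqrt v\,a^2/2&\text{if }a\leq\ell/2,\\
\log(1+\Lambda)+a^2/(4\ell)&\text{if }a>\ell/2.
\end{cases}
\end{equation}
The first line follows from $\phi(a)\leq a^2e^a/2$, and the second from $v\phi(a)\leq e^{a-\ell}$ and $(a-\ell)_+\leq a^2/(4\ell)$. In the second line $a^2/(4\ell)>\ell/16$, so bounded additive terms are negligible as $v\to0$.

The second lemma deals with the stable case. It removes the initial value and shows that levels above $1/D$ are rarely visited. This is what yields the exact constant in Theorem \ref{T2}.

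\begin{lem}\label{L2}
Assume \eqref{H} and $|\theta|<1$. Let $Y_k=X_k-\theta^kX_0$ be the process started at $0$, and let $M_n^0$, $V_n^0$ be the corresponding sums. Then $|Y_k|\leq(1+|\theta|)/D\leq2/D$, and for either sign,
\begin{equation}\label{INIT}
\pm M_n-xV_n\leq\pm M_n^0-xV_n^0+\frac{(1+4x/D)^2}{xD}.
\end{equation}
Moreover, let $\eta,\kappa\in(0,1/2]$ and let $N_n$ be the number of $k\in\{1,\dots,n\}$ with $D|Y_{k-1}|>1+2\eta$. Then
\begin{equation}\label{RARE}
\dE\bigl[\exp\bigl(\kappa\eta^2N_n-3\kappa\eta^{-2}vDV_n^0\bigr)\bigr]\leq1.
\end{equation}
\end{lem}

\begin{proof}
We have $|Y_k|\leq1/(1-|\theta|)=(1+|\theta|)/D$. Put $A=1+4x/D$ and $\sigma_j=\sum_{k=0}^{n-1}|\theta|^{jk}$. Expanding $X_k=Y_k+\theta^kX_0$ gives
$$
(\pm M_n-xV_n)-(\pm M_n^0-xV_n^0)\leq A\sigma_1|X_0|-x\sigma_2X_0^2\leq\frac{A^2\sigma_1^2}{4x\sigma_2}.
$$
Since $\sigma_1^2/\sigma_2\leq(1+|\theta|)/(1-|\theta|)\leq4/D$, this proves \eqref{INIT}.

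Let $y_0=(1+\eta)/D$ and $f(y)=D(|y|-y_0)_+^2$. On $[-2/D,2/D]$ we have $|f'|\leq2$, and $f'$ is $2$-Lipschitz. Set $\chi_k=f(Y_k)-f(\theta Y_{k-1})$. Then $|\chi_k|\leq2|\ve_k|$ and $\dE[\chi_k|\cF_{k-1}]\leq v$. From $e^a\leq1+a+a^2$ on $[-1,1]$, we get $\dE[e^{\kappa\chi_k}|\cF_{k-1}]\leq1+3\kappa v$. In addition, $\chi_k=0$ when $|Y_{k-1}|\leq\eta/D$. So in all cases
$$
\dE[e^{\kappa\chi_k}|\cF_{k-1}]\leq\exp(3\kappa\eta^{-2}vDY_{k-1}^2).
$$
It remains to check that $\sum_{k\leq n}\chi_k\geq\eta^2N_n$. This sum equals
$$
f(Y_n)+\sum_{k=1}^n\bigl(f(Y_{k-1})-f(\theta Y_{k-1})\bigr),
$$
and all its terms are nonnegative. If $D|y|>1+2\eta$, then $|y|-y_0\geq\eta/D\geq\eta$ and $|y|-|\theta y|\geq1/2\geq\eta$. Hence $f(y)-f(\theta y)\geq D(|y|-y_0)\eta\geq\eta^2$.
\end{proof}

\section{Proofs of the main results}

In the lower bounds, $A_n=\{M_n\geq xV_n\}$ and $\dP$ refers to the noise \eqref{TWO}. We use the classical change of measure inequality
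\begin{equation}\label{ENT}
\dQ(A_n)\log\frac1{\dP(A_n)}\leq\KL(\dQ|\dP)+\log2,
\end{equation}
which follows by restricting both measures to $\{A_n,A_n^c\}$. We have $h(y)\leq y^2$ for $y\geq-1$. Hence, for $0<\lambda\leq1$, the relative entropy of Bernoulli$(\lambda p)$ with respect to Bernoulli$(p)$ is
\begin{equation}\label{BER}
ph(\lambda-1)+qh\bigl((1-\lambda)p/q\bigr)\leq p(1-\lambda+\lambda\log\lambda)+2p^2(1-\lambda).
\end{equation}
Finally, if $\theta=0$, $X_0=-p$ and $\xi_1=\dots=\xi_n=0$, then $\wh=1$. Thus
\begin{equation}\label{QN}
W_n(x,R)\geq q^n.
\end{equation}

\medskip\noindent
{\bf Proof of Theorem \ref{T1}.} \emph{Upper bound.} Apply Lemma \ref{L1} with $\eta=1/2$ and
$$
\tau=c_0\min(L,1/x),\qquad\gamma=\tau x/4,\qquad t=\tau\max(D,x,v).
$$
The absolute constant $c_0\leq1/32$ is chosen so small that $\Lambda\leq2$ and $B\leq1$. Then $\gamma(D+Bv)\leq tx/2$ and $\omega\geq v\tau x/16$.

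Suppose first that $D<\max(x,v)$. Then $t\leq c_0x\ell'$ with $\ell'=1+\ell$. For $a\leq\ell'/2$ we have $2v\phi(a)\leq a^2e^{1-\ell'/2}\leq2a^2/\ell'$. For $a>\ell'/2$ we have $\log(1+2v\phi(a))\leq2a\leq4a^2/\ell'$. Hence $\Psi(ty)\leq16t^2y^2/\ell'\leq txy^2/2$ for all $y$. It follows that $Z_n(\pm t)\geq1$ on $\{\pm M_n\geq xV_n\}$.

Suppose next that $D\geq\max(x,v)$. Then $2t|Y_k|\leq4\tau\leq L$, and \eqref{PHI} gives $\Psi(tY_k)\leq4xt^2Y_k^2/L\leq txY_k^2/2$. Write $Z_n^0$ for the variable of Lemma \ref{L1} built on $(Y_k)$. By \eqref{INIT}, $Z_n^0(\pm t)\geq e^{-25\tau/x}$ on $\{\pm M_n\geq xV_n\}$.

In both cases, Markov's inequality gives
$$
\dP(|M_n|\geq xV_n)\leq2\exp\Bigl(\frac{33\tau}x-\frac{nv\tau x}{16}\Bigr).
$$
Since $v\tau x=c_0I(x)$, this is at most $2\exp(-c_0nI(x)/32)$ when $nvx^2\geq1056$.

\smallskip\noindent\emph{Lower bound.} Let $x\leq1/4$, $0<\eta\leq1$ and $r=(1+\eta)x\leq1/2$. Take $\theta=0$ and $X_0=\xi_0-p$, with $\xi_0$ an independent Bernoulli$(p)$ variable. Conditioning on $\xi_0$ shows that $W_n(x,R)\geq\dP(A_n)$. Under $\dQ$, let $(\xi_0,\dots,\xi_n)$ be the stationary Markov chain with
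$$
\dQ(\xi_k=1|\xi_{k-1})=p+r(\xi_{k-1}-p).
$$
Its marginals are Bernoulli$(p)$ and its correlations are $r^{|j-k|}$. Since $X_k^2=p^2+(q-p)\xi_k$, the sum $V_n$ has mean $nv$ and variance at most $3nv$. Also $M_n-rV_n$ is a $\dQ$-martingale with second moment at most $nv/4$. The event $A_n$ occurs when $V_n\geq nv/2$ and $M_n-rV_n\geq-\eta xnv/2$. By Chebyshev's inequality,
\begin{equation}\label{CHEB}
\dQ(A_n)\geq1-\frac{13}{\eta^2nvx^2}.
\end{equation}
Summing over the four values of $(\xi_{k-1},\xi_k)$, we find
$$
\frac1n\KL(\dQ|\dP)=p^2h\Bigl(\frac{rq}p\Bigr)+2pqh(-r)+q^2h\Bigl(\frac{rp}q\Bigr)\leq p^2h\Bigl(\frac rv\Bigr)+2pr^2.
$$
Put $H=v^2h(x/v)$. On $(0,\infty)$, the function $h(y)/y^2$ decreases and is at least $1/(2+2y)$. Hence $vx^2\leq2(v+x)H$, and
\begin{equation}\label{PAIR}
\KL(\dQ|\dP)\leq(1+\eta)^2q^{-2}\bigl(1+4(v+x)\bigr)nH.
\end{equation}
If $x\leq1/4$ and $xL\leq1$, then $vx^2\leq H\leq vxL=I(x)$. The claim follows from \eqref{ENT}, \eqref{CHEB} and \eqref{PAIR} with $\eta=1$. Otherwise $I(x)\geq v(\log2)/4$, and we use \eqref{QN} with $q\geq e^{-4v}$. \hfill$\square$

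\medskip\noindent
{\bf Proof of Theorem \ref{T2}.} \emph{Upper bound.} Fix $0<\eta\leq1/20$. Below, $v$ is small enough in terms of $\eta$ and $R$ only. Let
$$
0<\tau\leq\tau_*=\min\Bigl(L,\ \beta\ell,\ \frac1{\eta x}\Bigr),\qquad\Gamma=\tau x-v\phi(\tau).
$$
By \eqref{PHI}, $\tau x/2\leq\Gamma\leq\tau x\leq1/\eta$ and $\tau v\leq x$. We first prove that for all $n\geq1$,
\begin{equation}\label{MASTER}
\begin{split}
\dP(|M_n|\geq xV_n)\leq2\exp\Bigl(&\Bigl(1+\frac{16\tau}\ell\Bigr)^2\frac\tau x+32\tau x\\
&-(1-14\eta)nv(1-e^{-\Gamma})\Bigr).
\end{split}
\end{equation}
Apply Lemma \ref{L1} with $\gamma=\Gamma-6\eta\tau x\geq(1-12\eta)\Gamma$. Then $Bv\leq1$, and by concavity $(1-\eta)\omega\geq(1-14\eta)v(1-e^{-\Gamma})$.

\smallskip\noindent\emph{Case 1: $\tau D\leq\ell x/4$.} This includes all $|\theta|\geq1$. Take $t=\ell x$. By \eqref{KS}, $\Psi(ty)\leq t^2y^2/(2\ell)=txy^2/2$ for all $y$. Also
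$$
\gamma(D+Bv)\leq\ell x^2/4+Bx^2\leq tx/2.
$$
So $Z_n(\pm t)\geq1$ on $\{\pm M_n\geq xV_n\}$, and \eqref{MASTER} follows.

\smallskip\noindent\emph{Case 2: $\tau D>\ell x/4$.} Now $|\theta|<1$, $x/D\leq4\tau/\ell$ and $v/D\leq4/\ell$. Take
$$
t=\frac{1-\eta}{1+2\eta}\,\tau D\geq(1-3\eta)\tau D,\qquad a_k=\frac{t|Y_k|}{1-\eta}=\frac{\tau D|Y_k|}{1+2\eta}.
$$
If $D|Y_k|\leq1+2\eta$, then $a_k\leq\tau$ and $\phi(a_k)\leq\phi(\tau)DY_k^2$. In any case $D|Y_k|\leq1/\beta$, so $a_k\leq\min(2\tau,(1-\eta)\ell)$ and $v\phi(a_k)\leq2\tau^2v^\eta$. Therefore
$$
\sum_{k=1}^n\Psi(tY_{k-1})\leq\Lambda v\phi(\tau)DV_n^0+2\Lambda\tau^2v^\eta N_n.
$$
Since $v\phi(\tau)\leq v^{1-\beta}$ and $(\Lambda-1)/\gamma$ is bounded, $\Lambda v\phi(\tau)\leq\tau x-\Gamma+\eta\tau x$. We also have $\gamma Bv\leq\eta\tau xD$. Write $t(\pm M_n^0-xV_n^0)=\log Z_n^0(\pm t)+U_n$. These bounds give
$$
U_n=\sum_{k=1}^n\Psi(tY_{k-1})+\bigl(\gamma(D+Bv)-tx\bigr)V_n^0\leq2\Lambda\tau^2v^\eta N_n-\eta\tau xDV_n^0.
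$$
Set $\kappa=2\Lambda\tau^2v^\eta/\eta^3$. For small $v$, we have $\kappa\leq1/2$ because $\tau\leq\ell$, and $3\kappa\eta^{-2}v\leq\tau x/2$ because $\tau v\leq x$. By \eqref{RARE}, $\dE[\exp((1-\eta)U_n/\eta)]\leq1$. H\"older's inequality now yields
$$
\dE\bigl[e^{(1-\eta)t(\pm M_n^0-xV_n^0)}\bigr]\leq\bigl(\dE[Z_n^0(\pm t)]\bigr)^{1-\eta}\leq e^{32\gamma-(1-\eta)n\omega}.
$$
Together with \eqref{INIT} and Markov's inequality, this proves \eqref{MASTER}.

\smallskip
Now choose $\tau=\tau_*$ and put $G=v(1-e^{-\Gamma})$. There are three possibilities.
\begin{itemize}
\item If $\tau=L$, then $\Gamma=vh(x/v)$. Also $x\leq v^{1-\beta}$, so $\Gamma\leq\ell v^{1-\beta}\leq\eta$.
\item If $\tau=\beta\ell$, then $\Gamma\geq(\beta\ell-1)x\geq(1-\eta)\beta\ell x$ by \eqref{PHI}.
\item If $\tau=1/(\eta x)$, then $e^{-\Gamma}\leq e^{-1/(2\eta)}\leq\eta$.
\end{itemize}
In each of them, $G\geq(1-\eta)J_R(x)$. Since $\tau/x\geq\log2$, the right-hand side of \eqref{MASTER} is at most $\exp(322\tau/x-(1-14\eta)nG)$. Moreover $G\geq v\Gamma/(1+\Gamma)\geq\eta v\tau x/4$. Thus $322\tau/x\leq\eta nG$ when $nvx^2\geq1288/\eta^2$. We obtain the bound $\exp(-(1-16\eta)nJ_R(x))$, and take $\eta=\delta/20$.

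\smallskip\noindent\emph{Lower bound.} It suffices to show that
$$
\limsup\frac{-\log W_n(x,R)}{nJ_R(x)}\leq1
$$
along any sequence $(p,x,n)$ with $p\to0$ and $nvx^2\to\infty$. After passing to a subsequence, one of the following three cases holds.

\smallskip\noindent\emph{(a) $x\ell\to\infty$.} Then $vh(x/v)\geq x(L-1)\to\infty$, so $J_R(x)\sim v\sim-\log q$. We conclude by \eqref{QN}.

\smallskip\noindent\emph{(b) $x\ell$ is bounded and $J_R(x)=v^2h(x/v)$.} Then $x\to0$ and $nJ_R(x)\geq nvx^2\to\infty$. By \eqref{ENT}, \eqref{CHEB} and \eqref{PAIR}, the upper limit is at most $(1+\eta)^2$ for every $\eta\in(0,1]$.

\smallskip\noindent\emph{(c) $x\ell$ is bounded and $J_R(x)=v(1-\lambda)$, where $\lambda=v^{\beta x}$.} Here $\lambda$ is bounded away from $0$, and $1-\lambda$ is of order $x\ell$. As $1-\lambda\leq vh(x/v)\leq xL$, we get $L\to\infty$, so $p/x\to0$.

Fix $\beta'>\beta$. Choose $\theta\in(0,1)$ with $\theta\leq R$, and then an integer $m$, such that with $b=1/(1-\theta)$,
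\begin{equation}\label{CHOICE}
\beta'\Bigl(1-\frac bm\Bigr)>\frac1{1+\theta}.
\end{equation}
Take $X_0=-pb$. Then $X_k=\zeta_k-pb$, where $\zeta_k=\sum_{j=1}^k\theta^{k-j}\xi_j$. Put
$$
S=\sum_{k=1}^n\xi_k,\qquad P=\sum_{k=1}^n\zeta_{k-1}\xi_k.
$$
We have $\sum_{k\leq n}\zeta_{k-1}\leq bS$ and $\zeta_n^2+D\sum_{k\leq n}\zeta_{k-1}^2=2\theta P+S$. Hence $M_n\geq P-2pbS$ and $V_n\leq(2P+S)/D+np^2b^2$, so that
\begin{equation}\label{RUN}
M_n-xV_n\geq\Bigl(1-\frac{2x}D\Bigr)P-\Bigl(\frac xD+2pb\Bigr)S-xnp^2b^2.
\end{equation}

Cover $\{1,\dots,n\}$ by $\lceil n/m\rceil$ consecutive blocks of length $m$, which are independent under $\dQ$. With probability $\rho=\beta'x\lambda p$, a block is planted, meaning that all its $\xi_k$ are set to $1$. Otherwise its $\xi_k$ are independent Bernoulli$(\lambda p)$. Each planted block inside $\{1,\dots,n\}$ contributes at least $\sum_{j=0}^{m-1}b(1-\theta^j)\geq b(m-b)$ to $P$.

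The number of these blocks and the variable $S$ are sums of independent variables in $[0,m]$. Their means are equivalent to $n\rho/m$ and $n\lambda p$, and both tend to infinity. By Chebyshev's inequality, each is equivalent to its mean in $\dQ$-probability. Since $1/D=b/(1+\theta)$, \eqref{RUN} gives
$$
\frac{M_n-xV_n}{n\lambda px}\geq b\Bigl(\beta'\Bigl(1-\frac bm\Bigr)-\frac1{1+\theta}\Bigr)+o_{\dQ}(1).
$$
By \eqref{CHOICE}, $\dQ(A_n)\to1$. Next, $\rho\log(1/p)\sim(\beta'/\beta)p\lambda\log(1/\lambda)$ and $\lambda\log(1/\lambda)\leq1-\lambda$. Convexity of relative entropy and \eqref{BER} give
\begin{align*}
\KL(\dQ|\dP)&\leq(n+m)\bigl(\rho\log(1/p)+p(1-\lambda+\lambda\log\lambda)+2p^2(1-\lambda)\bigr)\\
&\leq\bigl(\beta'/\beta+o(1)\bigr)np(1-\lambda).
\end{align*}
Since $np(1-\lambda)\to\infty$, \eqref{ENT} bounds the upper limit by $\beta'/\beta$. Let $\beta'$ decrease to $\beta$. \hfill$\square$

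\medskip\noindent
{\bf Proof of Theorem \ref{T3}.} Write $T=nvx^2$.

\smallskip\noindent\emph{Upper bound.} Use \eqref{MASTER} with $R=\infty$ and $\tau=\eta\min(L,\ell/2,1/x)$. By \eqref{PHI}, $(1-\eta/2)\tau x\leq\Gamma\leq\eta$, so $1-e^{-\Gamma}\geq(1-\eta)\tau x$. If $x^2\leq\eta$, the exponent in \eqref{MASTER} is at most
$$
\frac\tau x\Bigl((1+8\eta)^2+32\eta-(1-15\eta)T\Bigr).
$$
For $\eta$ small in terms of $\delta$, and all $T\geq1+\delta$, this is at most $-\delta\tau T/(4x)$. Finally, $L\leq2\ell$ for $v\leq1/2$, so $\tau T/x=nv\tau x\geq\eta nI(x)/4$.

\smallskip\noindent\emph{Lower bound.} Fix $\theta\in(0,1)$ and an integer $m$ with $(1+\theta)(1-\theta^m)>2-\delta$. For $n<m$, use \eqref{QN}. For $n\geq m$, take $X_0=1/x$ and let $\dQ$ be $\dP$ conditioned on $\xi_1=\dots=\xi_m=1$. Consider any sequence with $p\to0$, $x\to0$ and $T\leq1-\delta$. Expanding $X_k=Y_k+\theta^k/x$ and using $\ve_k\geq-p$, we obtain
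$$
x(M_n-xV_n)\geq\frac{1-\theta^m-p}{1-\theta}-\frac1D-\frac{2x}{(1-\theta)^2}+xM_n^0-x^2V_n^0.
$$
Under $\dQ$, $M_n^0$ is the sum of a bounded term and a martingale with second moment $O(v+nv^2)$. Hence $xM_n^0\to0$ in probability. Moreover, $DV_n^0\leq2\theta M_n^0+\sum_{k\leq n}\ve_k^2$, and the last sum has mean at most $m+nv$ and variance at most $nv$. Therefore
$$
Dx(M_n-xV_n)\geq(1+\theta)(1-\theta^m)-1-T+o_{\dQ}(1),
$$
and $\dQ(A_n)\to1$. So $\dP(A_n)\geq p^m/2\geq v^{m+1}$ once $v$ and $x$ are small in terms of $\delta$. \hfill$\square$

\medskip\noindent
{\bf Proof of Theorem \ref{T4}.} \emph{Upper bound.} Fix $0<\eta\leq1/20$ and suppose first that $4x^2\ell\leq1/\eta$. Take $t=4(1-4\eta)\ell x$ and $\gamma=(1-\eta)tx\leq1/\eta$. We claim that for $v$ small in terms of $\eta$, and all $y$,
\begin{equation}\label{ALLN}
\Psi(ty)+\gamma g(y)\leq txy^2.
\end{equation}
Let $a=t|y|/(1-\eta)$. If $a\leq\ell/2$, then \eqref{KS} gives $\Psi(ty)\leq4\Lambda\ell\sqrt v\,txy^2\leq\eta txy^2$, and we use $g(y)\leq y^2$. If $a>\ell/2$, then \eqref{KS} and $\gamma g\leq32/\eta$ bound the left-hand side by
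$$
(1+\eta)\frac{a^2}{4\ell}=\frac{(1+\eta)(1-4\eta)}{(1-\eta)^2}\,txy^2\leq txy^2.
$$
This proves the claim. By \eqref{STEP}, \eqref{ALLN} and $Bv\leq1$, the process
$$
\exp\bigl(t(\pm M_k-xV_k)-\gamma g(X_k)+k\omega\bigr)
$$
is a supermartingale. For the last step, Bennett's bound and \eqref{ALLN} give
$$
\dE\bigl[e^{t(\pm M_n-xV_n)}\bigr]\leq\dE\bigl[e^{t(\pm M_{n-1}-xV_{n-1})-\gamma g(X_{n-1})}\bigr]\leq e^{-(n-1)\omega}.
$$
For $n\geq1/\eta$, concavity gives $(n-1)\omega\geq(1-7\eta)nK(x)$. If $4x^2\ell>1/\eta$, apply this bound at the smaller deviation $x'=(4\eta\ell)^{-1/2}$, for which $K(x')\geq(1-\eta)K(x)$. For $n<1/\eta$ the inequality is trivial, because $2e^{-nv}\geq1$ for small $v$. It remains to take $\eta=\delta/20$.

\smallskip\noindent\emph{Lower bound.} With $E_p(x)=\inf_n n^{-1}\log(2/W_n(x))$, we must show that $\limsup E_p(x)/K(x)\leq1$ along any sequence $(p,x)$ with $p\to0$. We may assume that $y=4x^2\ell$ converges to some $y_*\in[0,\infty]$. If $y_*=\infty$, then \eqref{QN} gives $E_p(x)\leq-\log q\sim K(x)$.

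Otherwise $x\to0$. Fix $\eta\in(0,1)$ and take
$$
\lambda=e^{-y_*},\qquad\theta=0,\qquad X_0=\frac1{2x},\qquad n=\Bigl\lfloor\frac{1-\eta}{4\lambda px^2}\Bigr\rfloor.
$$
Under $\dQ$, let $\xi_1=1$ and let $\xi_2,\dots,\xi_n$ be independent Bernoulli$(\lambda p)$. With $S=\sum_{k\leq n}\xi_k$,
$$
4x(M_n-xV_n)\geq2q-1+4x\sum_{k=2}^n\ve_{k-1}\ve_k-4x^2(S+np^2).
$$
Here $4x^2(S+np^2)\to1-\eta$ in probability. If $\lambda=1$, the middle sum is a martingale with second moment at most $v+nv^2=o(x^{-2})$. If $\lambda<1$, it is at least $-2pS$, and $xpS\to0$ in probability because $x$ is of order $\ell^{-1/2}$. In both cases $\dQ(A_n)\to1$.

Since $\log(1/p)\sim np\lambda y/(1-\eta)$ tends to infinity, \eqref{ENT} and \eqref{BER} give
$$
E_p(x)\leq(1+o(1))\,p\Bigl(\frac{\lambda y}{1-\eta}+1-\lambda+\lambda\log\lambda\Bigr)\leq\frac{1+o(1)}{1-\eta}K(x).
$$
The last step uses $y\sim1-e^{-y}$ if $y_*=0$, and $\lambda y_*\leq1-\lambda$ if $y_*>0$. Letting $\eta\to0$ ends the proof. \hfill$\square$

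\end{document}
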